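# FedIFT: Index-Free Gradient Transmission and the Uplink Bit Complexity of Vehicular Federated Learning with Power-Law Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsified uploads in vehicular federated learning (VFL) spend about $\log_2 I$ bits on the index of each gradient entry, where $I$ is the model dimension. In this paper, we determine when this cost is necessary. We consider a smooth nonconvex loss and stochastic gradients whose sorted magnitudes are at most $Ci^{-\alpha}$, with $\alpha>1/2$. Each vehicle sends one message about one gradient, randomness is shared, and the downlink is free. We propose FedIFT, a progressive scheme that transmits no coordinate indices. From a random Laplace initialization with a bounded expected loss gap, it finds an $\epsilon$-stationary point in the same order of rounds as uncompressed training, with a total uplink cost independent of $I$. For small $\epsilon$ and $I$ above a polynomial in $1/\epsilon$, we prove that this cost is optimal up to a constant factor among all encoders and optimizers in this model. If the loss gap is bounded only at a prescribed initial model, and $\log I=O(1/\epsilon)$, there is a sharp threshold. The optimal cost keeps the same order for $\alpha\ge1$ and is multiplied by $\Theta(\log I)$ for $\alpha<1$.

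## I. Introduction

In VFL, passing vehicles upload gradients to a roadside unit (RSU) over short and unpredictable connections. Yan *et al.* [1] proposed FedPGT for this setting. Each vehicle sends its gradient entries in decreasing order of magnitude, and the analysis assumes that these magnitudes decay as a power law. The resulting convergence bound does not involve the dimension $I$. The communication cost does, because every entry carries a $\lceil\log_2 I\rceil$-bit index.

This overhead appears to be unavoidable. Even a gradient with one nonzero entry takes about $\log_2 I$ bits to describe. However, the RSU needs a trained model, and it does not necessarily need the gradients. We therefore ask how many uplink bits training itself requires, and whether this number must grow with $I$.

We answer both questions up to constant factors in the model of Section III. Let the loss be $L$-smooth with initial gap $\Delta$, and define

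$$
R_\epsilon=\frac{L\Delta}{\epsilon^2},\qquad \rho=\frac{C^2}{\epsilon^2},\qquad
B_\epsilon=\begin{cases}\rho^{1/(2\alpha-1)},&1/2<\alpha<1,\\ \rho\ln^3\rho,&\alpha=1,\\ \rho\ln\rho,&\alpha>1.\end{cases}\tag{1}
$$

Our contributions are the following.

- We prove that a gradient method with Laplace initialization tolerates independent noise on *every* coordinate. For noise of level $\lambda$, the usual error term $I\lambda^2$ is replaced by a uniform bound on $\sum_i\min\{|\partial_iF|^2,\lambda|\partial_iF|\}$. For power-law gradients, this bound is independent of $I$.

- We design FedIFT, in which a vehicle selects a shared random mask that agrees with its gradient on one dominant entry. The RSU applies the whole mask without learning which entry was intended. From a Laplace initialization, FedIFT uses $O(R_\epsilon)$ rounds and $O(R_\epsilon B_\epsilon)$ expected bits in every dimension.

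- We prove matching lower bounds for arbitrary encoders and optimizers. For small $\epsilon$ and $I$ above a polynomial in $1/\epsilon$, the optimal total uplink cost is as follows.

| Gap $\Delta$ is measured at | $1/2<\alpha<1$ | $\alpha\ge1$ |
|---|---|---|
| a random Laplace initialization | $\Theta(R_\epsilon B_\epsilon)$ | $\Theta(R_\epsilon B_\epsilon)$ |
| a prescribed model, with $I\le e^{\sqrt{R_\epsilon}}$ | $\Theta(R_\epsilon B_\epsilon\log I)$ | $\Theta(R_\epsilon B_\epsilon)$ |

Section II discusses earlier work, and Section III specifies the model. Section IV analyzes convergence under dense noise and states the design problem. Section V presents FedIFT, Section VI gives the optimal cost, and Section VII concludes. The proofs are in the appendices.

## II. Related Work

### A. Compression and Sparsification in Federated Learning

Top-$k$ methods [1], [2] and magnitude-based sampling [3], [4] send explicit indices. Sketching [5] also pays a factor $\log I$. Sampling coordinates from a shared seed removes the indices, but the variance then grows linearly in $I$ [6].

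FedIFT uses three known coding ideas: sampling by magnitude [3], [4], tolerating false indices as in Bloom-filter encodings [7], and selecting one of several shared random samples [8]. What is new is that a constant fraction of all coordinates may be falsely updated in each round, with no dimension-dependent penalty.

For zeroth-order optimization with sparse gradients, [9] obtains a polylogarithmic dependence on $I$ and [10] a doubly logarithmic one. DeComFL [11] achieves dimension-free communication when the Hessian is dominated by a matrix of low effective rank. Our assumptions do not imply that condition. For example, the Moreau envelope of $C\|w\|_\infty$ has Hessian $L\cdot\mathrm{Id}$ near the origin, although its gradient is always the mean of a one-sparse vector of norm at most $C$.

### B. Lower Bounds and Entropy Methods

Bit lower bounds for convex stochastic optimization appear in [4], [12]. Nonconvex lower bounds commonly use the sequentially revealed chains of [13], [14]. The work [15] extends them to zero-respecting distributed methods with random sparsifiers, and [16] gives hard instances in fixed dimension.

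We adopt sequential revelation and the smooth gates of [13]. We arrange the gates in a tree so that the gradients are compressible at every point. The use of many length scales is inspired by Bourgain's tree embedding [17]. Our information bound for sampled coordinates is analogous to the Fisher information bounds of [18].

Our convergence proof builds on the link between entropy dissipation and Wasserstein distance [19], which was used to analyze Langevin algorithms in [20]. It also uses coordinatewise tensorization in the manner of [21] and an inequality of Peyre [22].

## III. System Model

### A. VFL Model

The RSU seeks a stationary point of a global loss $F:\mathbb R^I\to\mathbb R$. A vehicle that receives a model $w$ computes one stochastic gradient $g$, using data independent of the other vehicles and of the past. It keeps no state between rounds. Let $|g|_{(i)}$ be the $i$-th largest magnitude in $g$. The following assumptions hold at every $w$, with known constants.

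*Assumption 1:* Almost surely, $|g|_{(i)}\le Ci^{-\alpha}$ for all $i$, where $\alpha>1/2$.

*Assumption 2:* $\mathbb Eg=\nabla F(w)$ and $\mathbb E\|g-\nabla F(w)\|^2\le\sigma^2$. Here $\sigma^2$ covers both minibatch noise and vehicle heterogeneity.

*Assumption 3:* $\nabla F$ is $L$-Lipschitz.

*Assumption 4:* $\mathbb EF(sU)-\inf F\le\Delta$, where $s\ge0$ and $U$ has independent standard Laplace entries, with density $e^{-|u|}/2$.

The origin can be placed at any reference model. We call $s>0$ a *random initialization* and $s=0$ a *prescribed initialization*. A loss whose range has length at most $\Delta$ satisfies Assumption 4 for every $s$.

### B. Communication Model

All parties share randomness, and the downlink is free, as in [1]. A *protocol* repeats the following step. The RSU chooses a model based on the messages received so far. A new vehicle computes a gradient at that model and sends a nonempty binary message. Its encoder is arbitrary and may use all earlier messages. The message belongs to a prefix-free set determined by those messages and the shared randomness.

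The RSU eventually stops and outputs a model $\hat w$. Synchronous rounds, in which many vehicles receive the same model, are a special case.

## IV. Problem Formulation

### A. Convergence Analysis

Suppose that in round $r$ the RSU obtains

$$
\tilde g^{(r)}=\nabla F(w^{(r-1)})+\lambda S^{(r)}+e^{(r)}.\tag{2}
$$

The entries of $S^{(r)}$ are independent copies of a symmetric variable $S$ with a known law and $\mathbb Ee^{|S|}\le4$. They are independent of everything before round $r$. The error $e^{(r)}$ may be biased and may depend on $S^{(r)}$.

Let $\eta=1/(2L)$ and assume $s\ge\lambda/L$. Let $\pi$ be the Laplace law of scale $b=s/(\eta\lambda)\ge2$. Write $\xi=S+\Xi$, where $\Xi$ is an independent standard Laplace variable.

**Definition 1 (Restoring Map).** $\Theta:\mathbb R\to\mathbb R$ is the increasing bijection such that $\Theta(Y+\xi)\sim\pi$ whenever $Y\sim\pi$ is independent of $\xi$. It acts on vectors coordinatewise.

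The RSU starts from $w^{(0)}=sU$. In each round it draws a fresh standard Laplace vector $\Xi^{(r)}$ and sets

$$
w^{(r)}=\eta\lambda\,\Theta\!\left(\frac{w^{(r-1)}-\eta\tilde g^{(r)}}{\eta\lambda}+\Xi^{(r)}\right).\tag{3}
$$

**Definition 2 (Huber Energy).** $\mathcal H_\lambda(g)=\sum_i h_\lambda(g_i)$, where $h_\lambda(a)=a^2$ for $|a|\le\lambda$ and $h_\lambda(a)=2\lambda|a|-\lambda^2$ otherwise.

Let $D(Y)$ be the relative entropy of the law of $Y$ with respect to $\pi^{\otimes I}$. Let $W_2(X,Y)$ be the quadratic Wasserstein distance between the laws of $X$ and $Y$.

**Lemma 1 (Displacement Bound).** *The map $\Theta$ is 1-Lipschitz. Let $Y,Z$ be square-integrable random vectors with $D(Y)<\infty$. Let $X=\Theta(Z+\boldsymbol\xi)$, where $\boldsymbol\xi$ consists of independent copies of $\xi$ and is independent of $(Y,Z)$. Then $D(X)<\infty$ and, for an absolute constant $c_0$,*

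$$
W_2^2(X,Y)\le c_0\big(\mathbb E\|Z-Y\|^2+D(Y)-D(X)\big).
$$

*Proof:* See Appendix A. □

**Theorem 1 (Convergence under Dense Noise).** *Let Assumptions 3 and 4 hold with $s\ge\lambda/L$. Suppose that $\mathcal H_\lambda(\nabla F(w))\le\gamma^2$ for all $w$ and $\mathbb E\|e^{(r)}\|^2\le\gamma^2$ for all $r$. Then, for an absolute constant $c$, the iterates (3) satisfy*

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(w^{(r)})\|^2\le\frac{8L\Delta}{R}+c\gamma^2.
$$

*Proof:* See Appendix B. □

**Remark 1.** The noise moves the model by about $\eta\lambda\sqrt I$ per round. The expected loss, however, depends only on the *law* of the model. By Lemma 1, the noise can move this law only by consuming relative entropy. That entropy starts at zero, and a thresholded gradient step adds at most $\gamma^2/\lambda^2$ to it, whatever the dimension.

### B. Problem Formulation

An instance consists of a loss and its gradient laws, subject to Assumptions 1–4. We study

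$$
\begin{aligned}
P0:\quad \mathrm{Bits}(\epsilon)=&\ \inf_{\text{protocols}}\ \sup_{\text{instances}}\ \mathbb E[\text{total uplink bits}]\\
&\ \text{s.t. }\ \mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2\ \text{ on every instance}.
\end{aligned}
$$

By Theorem 1, an encoder only has to deliver a vector of the form (2).

## V. Index-Free Progressive Transmission Scheme

### A. Packet Construction

Fix integers $J\ge1$ and $K\ge2^J$. If $I<2^J$, add dummy coordinates. For $0\le j<J$, *band* $j$ of a gradient consists of the $2^j$ coordinates whose magnitude ranks lie in $[2^j,2^{j+1})$. Define

$$
a_j=C2^{-\alpha j},\qquad A=\sum_{j<J}2^ja_j,\qquad \lambda=\frac{2A}{K},\qquad \tau^2=\sum_{i\ge2^J}C^2i^{-2\alpha}.
$$

A *mask* is a vector in $\{0,\pm1\}^I$ with independent entries, each equal to $+1$ or $-1$ with probability $1/(2K)$ apiece. A vehicle with gradient $g$ forms a packet as follows.

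1. Shared randomness selects $j$ with probability $2^ja_j/A$ and supplies masks numbered $0,\dots,n_j$, where $n_j=\lceil4K/2^j\rceil$.
2. For each coordinate $i$ in its band $j$, the vehicle draws a target sign with mean $g_i/a_j$.
3. A mask *matches* if it has exactly one nonzero entry in the band, and that entry equals its target sign. Let $p_j$ be the probability that at least one of the masks $1,\dots,n_j$ matches.
4. If one of these masks matches, the vehicle sends the number of the first match with probability $1/(2p_j)$. In all other cases it sends $0$.

Appendix C shows that $p_j\ge1/2$ and that $p_j$ does not depend on $g$. The packet takes $\lceil\log_2(n_j+1)\rceil\le\log_2(K/2^j)+4$ bits.

### B. The Overall Procedure of FedIFT

**Algorithm 1.** Initialize $w^{(0)}=sU$. In each round $r=1,\dots,R$:

1. The RSU broadcasts $w^{(r-1)}$, and the vehicles compute their gradients.
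2. The vehicles send packets, each built with fresh randomness, until $K$ packets have arrived.
3. The RSU sets $\tilde g^{(r)}$ to $\lambda$ times the sum of the $K$ selected masks and applies (3).

The output is drawn uniformly from $w^{(0)},\dots,w^{(R-1)}$.

The sender of each packet is chosen before its band is drawn. This choice may depend on the lengths of earlier packets and on a channel process independent of the data and the coding randomness. It may not depend on gradients or packet contents. Let $k_n$ be the number of packets that vehicle $n$ sends in a round.

**Theorem 2.** *Let Assumptions 1–4 hold with $s\ge\lambda/L$, and suppose that $\sum_nk_n^2\le K^2/N$ in every round. Then, for an absolute constant $c$, FedIFT satisfies*

$$
\mathbb E\|\nabla F(\hat w)\|^2\le\frac{8L\Delta}{R}+c\left(\frac{\sigma^2}{N}+\frac{A^2}{K}+\tau^2\right).
$$

*Proof:* See Appendix C. □

**Remark 2.** The parameter $N$ is the effective number of vehicles per round. A vehicle does not need to know $k_n$ in advance, and it may leave after any packet. Since the packet lengths are independent of $I$, a round is too short to describe even a one-sparse gradient when $I$ is large.

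## VI. Optimal Uplink Cost

**Theorem 3 (Bit Complexity).** *Fix $\alpha>1/2$, positive $C,\sigma,L,\Delta$, and $s\ge0$. The following hold for all $\epsilon$ below a threshold that depends only on these parameters.*

*(a) If $s>0$ and $I\ge B_\epsilon$, then $\mathrm{Bits}(\epsilon)=\Theta(R_\epsilon B_\epsilon)$.*

*(b) If $s=0$, $\alpha\ge1$, and $B_\epsilon\le I\le e^{\sqrt{R_\epsilon}}$, then $\mathrm{Bits}(\epsilon)=\Theta(R_\epsilon B_\epsilon)$.*

*(c) If $s=0$, $\alpha<1$, and $R_\epsilon^{a}\le I\le e^{\sqrt{R_\epsilon}}$, where $a$ is a constant depending on $\alpha$, then $\mathrm{Bits}(\epsilon)=\Theta(R_\epsilon B_\epsilon\log I)$.*

*The implied constants depend only on $\alpha$, except that the lower bounds for $\alpha\ge1$ also depend on $\sigma/C$. Each upper bound is attained in $O(R_\epsilon)$ rounds with $O(1+\sigma^2/\epsilon^2)$ vehicles per round.*

*Proof:* See Appendices D and E. □

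**Remark 3.** These orders of rounds and vehicles are those of uncompressed minibatch SGD. For $\alpha<1$, the lower bounds hold even when every vehicle computes the exact gradient.

**Remark 4.** For $\alpha\ge1$, the $\ell_1$ norm of the gradient is $O(C\log I)$, so the RSU can randomize a prescribed model at little cost in loss. For $\alpha<1$, a small dense perturbation can raise the loss substantially. Part (c) shows that no other technique removes the factor $\log I$ in that case.

## VII. Conclusion

We determined the order of the uplink cost of smooth nonconvex VFL with power-law gradients and stateless vehicles. In the ranges of Theorem 3, the index factor $\log I$ is necessary exactly when the initialization is prescribed and $\alpha<1$. In the other cases, FedIFT is order-optimal and sends no indices.

The constants in our analysis are large, and we have not evaluated FedIFT experimentally. Downlink cost and energy constraints remain open, as does the optimal dependence on $\sigma/C$ for $\alpha\ge1$.

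## Appendix A: Proof of Lemma 1

We use the one-dimensional case of the inequality $W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$ of [22]. If the distribution functions of two laws differ by $G$, and one law has a positive density $q$, then

$$
W_2^2\le4\int G(x)^2/q(x)\,dx.\tag{4}
$$

*Step 1: The restoring map.* Write $\pi(u)$ for the density of $\pi$ and $\bar\Pi(u)=\int_u^\infty\pi$. The map $\Theta$ is odd, and for $u\ge0$,

$$
\Theta(u)=-b\ln\big(2\,\mathbb E\bar\Pi(u-\xi)\big).
$$

Since $0<\pi\le\bar\Pi/b$, we have $0<\Theta'\le1$, and $\ln\bar\Pi$ is $1/b$-Lipschitz. Jensen's inequality and $b\ge2$ then give

$$
|\Theta(u)-u|\le b\ln\mathbb Ee^{|\xi|/b}\le2\ln\mathbb Ee^{|\xi|/2}\le\ln16.
$$

Let $p(y,\cdot)$ be the density of $\Theta(y+\xi)$, and define $k(y,x)=\mathbf 1\{y\le x\}-\Pr(\Theta(y+\xi)\le x)$. We claim that

$$
|k(y,x)|\le128\,p(y,x).\tag{5}
$$

Suppose $y\le x$ and put $u=\Theta^{-1}(x)-y\ge-\ln16$. Because $\mathbb Ee^{|S|}\le4$, the density of $\xi$ at $u$ is at least $e^{-|u|}/8$. Since $\Theta'\le1$, also $p(y,x)\ge e^{-|u|}/8$. On the other hand, $k(y,x)=\Pr(\xi>u)\le\min\{1,4e^{-u}\}$. This gives (5). The case $y>x$ is symmetric.

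*Step 2: One coordinate.* Let $I=1$. Let $\mathsf R$ be the law of $(y,\Theta(y+\xi))$ for $y\sim\pi$. Both of its marginals equal $\pi$. Let $\mathsf Q$ be the law of $(Y,X)$, and let $f_Y,f_X$ be the densities of $Y,X$ with respect to $\pi$. Define

$$
d_1=\mathrm{KL}(\mathsf Q\,\|\,f_Y(y)\mathsf R),\qquad d_2=\mathrm{KL}(\mathsf Q\,\|\,f_X(x)\mathsf R).
$$

The measure $f_Y(y)\mathsf R$ is the law of $(Y,X')$, where $X'=\Theta(Y+\xi)$. Shifting a standard Laplace law by $a$ gives relative entropy $|a|+e^{-|a|}-1\le a^2/2$. Conditioning on $(Y,Z,S)$ and applying data processing, we get $d_1\le\frac12\mathbb E(Z-Y)^2$.

The chain rule for $\mathrm{KL}(\mathsf Q\|\mathsf R)$, applied in both orders, gives $D(Y)+d_1=D(X)+d_2$. Hence $D(X)<\infty$. Moreover, $\mathcal B=\mathbb E(Z-Y)^2+D(Y)-D(X)$ satisfies

$$
\mathcal B\ge d_1+d_2,\qquad \mathcal B\ge\tfrac12\mathbb E(Z-Y)^2.
$$

Let $\mathbb E_x$ and $\mathrm{Var}_x$ refer to the conditional law of $y$ given $x$ under $\mathsf R$. The squared Hellinger distance is at most the relative entropy. The triangle inequality through $\mathsf Q$ therefore yields

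$$
\int\mathrm{Var}_x\big(\sqrt{f_Y}\big)\,\pi(dx)\le\int\big(\sqrt{f_Y(y)}-\sqrt{f_X(x)}\big)^2d\mathsf R\le2\mathcal B.\tag{6}
$$

The distribution functions of $Y$ and $X'$ differ by $G(x)=\int f_Y(y)k(y,x)\,\pi(dy)$. Invariance of $\pi$ gives $\int k(y,x)\,\pi(dy)=0$, so we may subtract any constant from $f_Y$. We subtract $(\mathbb E_x\sqrt{f_Y})^2$, and apply (5) and the Cauchy–Schwarz inequality:

$$
|G(x)|\le128\,\pi(x)\,\mathbb E_x\big|f_Y-(\mathbb E_x\sqrt{f_Y})^2\big|\le256\,\pi(x)\sqrt{\mathrm{Var}_x(\sqrt{f_Y})\;\mathbb E_xf_Y}.
$$

The density of $X'$ is $\pi(x)\mathbb E_xf_Y$. Thus (4) and (6) give $W_2^2(Y,X')\le2^{19}\mathcal B$. Also $\mathbb E(X-X')^2\le\mathbb E(Z-Y)^2\le2\mathcal B$. Hence $W_2^2(X,Y)\le2^{21}\mathcal B$.

*Step 3: Tensorization.* Let $V^i=(X_1,\dots,X_i,Y_{i+1},\dots,Y_I)$. Condition on the $I-1$ coordinates that $V^{i-1}$ and $V^i$ share. The variable $\xi_i$ is independent of these coordinates and $(Y_i,Z_i)$ jointly, so Step 2 applies to the conditional laws.

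By the chain rule and induction, every $D(V^i)$ is finite. The conditional quantile coupling of $V^{i-1}$ and $V^i$ changes only coordinate $i$. Its mean squared cost is at most

$$
2^{21}\big(\mathbb E(Z_i-Y_i)^2+D(V^{i-1})-D(V^i)\big).
$$

Glue these $I$ couplings together. Their displacements lie in different coordinates, so the squared costs add, and the entropy terms telescope. □

## Appendix B: Proof of Theorem 1

Put $u_r=w^{(r)}/(\eta\lambda)$, $f(u)=F(\eta\lambda u)/(\eta\lambda^2)$, and $m=\gamma^2/\lambda^2$. Then $\nabla f(u_r)=\nabla F(w^{(r)})/\lambda$, and $\nabla f$ is $\frac12$-Lipschitz. Define

$$
v_i(u)=\operatorname{sign}(\partial_if(u))\,(|\partial_if(u)|-1)_+,\qquad \Phi(u)=u-v(u).
$$

By Definition 2, at every point,

$$
\|\nabla f-v\|^2+2\|v\|_1=\mathcal H_1(\nabla f)\le m.\tag{7}
$$

*Step 1: Entropy added by a gradient step.* The map $v$ is $\frac12$-Lipschitz, so $\Phi$ is a bi-Lipschitz bijection. The gradient of $v_i$ vanishes almost everywhere on $\{v_i=0\}$. Hence, almost everywhere, the Jacobian of $v$ has rank at most $\#\{i:|\partial_if|>1\}\le\|\nabla f-v\|^2$.

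The eigenvalues of this Jacobian have modulus at most $\frac12$. Therefore $|\det\nabla\Phi|\ge2^{-\|\nabla f-v\|^2}$. For any $Y$ with $D(Y)<\infty$, a change of variables and (7) give

$$
D(\Phi(Y))-D(Y)=\mathbb E\left[-\ln|\det\nabla\Phi(Y)|+\frac{\|\Phi(Y)\|_1-\|Y\|_1}{b}\right]\le m.\tag{8}
$$

*Step 2: An auxiliary sequence.* Let $\boldsymbol\xi_r=\Xi^{(r)}-S^{(r)}$, and define

$$
\tilde u_0=u_0,\qquad \tilde u_r=\Theta(\Phi(u_{r-1})+\boldsymbol\xi_r).
$$

The actual iterate is $u_r=\Theta(u_{r-1}-\nabla f(u_{r-1})-e^{(r)}/\lambda+\boldsymbol\xi_r)$. Since $\Theta$ is 1-Lipschitz, (7) gives $\mathbb E\|u_r-\tilde u_r\|^2\le4m$.

Apply Lemma 1 with $Z=\Phi(u_{r-1})$ and $Y=\Phi(\tilde u_{r-1})$, for which $\mathbb E\|Z-Y\|^2\le9m$. Using (8),

$$
\omega_r^2:=W_2^2\big(\tilde u_r,\Phi(\tilde u_{r-1})\big)\le c_0\big(10m+D(\tilde u_{r-1})-D(\tilde u_r)\big).
$$

Since $D(\tilde u_0)=0$ and $D\ge0$, we obtain $\sum_{r=1}^R\omega_r^2\le10c_0mR$.

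*Step 3: Descent.* An optimal coupling provides copies $u$ of $\tilde u_{r-1}$ and $u'$ of $\tilde u_r$ with $\mathbb E\|u'-\Phi(u)\|^2=\omega_r^2$. Write $u'=u-\nabla f(u)+\delta$. By (7), $\mathbb E\|\delta\|^2\le2m+2\omega_r^2$. Smoothness gives

$$
f(u')\le f(u)-\tfrac12\|\nabla f(u)\|^2+\tfrac12\|\delta\|^2.\tag{9}
$$

Take expectations and sum over $r$. Since $\mathbb Ef(u_0)-\inf f\le2L\Delta/\lambda^2$,

$$
\sum_{r=0}^{R-1}\mathbb E\|\nabla f(\tilde u_r)\|^2\le\frac{4L\Delta}{\lambda^2}+(2+20c_0)mR.
$$

Finally, $\mathbb E\|\nabla f(u_r)\|^2\le2\,\mathbb E\|\nabla f(\tilde u_r)\|^2+2m$. Summing and multiplying by $\lambda^2/R$ proves the theorem. □

## Appendix C: Proof of Theorem 2

For any target signs, a mask matches with probability

$$
\frac{2^j}{2K}\Big(1-\frac1K\Big)^{2^j-1}\ge\frac{2^j}{2eK}.
$$

Hence $p_j\ge1-e^{-2/e}>1/2$, and a match is reported with probability exactly $1/2$. The matching coordinate is uniform in the band.

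Let $\mu$ be the selected mask. Obtain $\mu'$ from $\mu$ by redrawing its entries in the band from the mask law. The selection inspects only entries in the band. Therefore, given the gradients, the earlier packets, the sender, and $j$, the vector $\mu'$ has exactly the mask law.

Let $g^{\circ}$ be the restriction of $g$ to its $J$ bands. Mask $0$ is never inspected and has mean zero. Averaging over $j$ and the target signs, conditionally on the gradients, the earlier packets, and the sender, gives

$$
\mathbb E[\mu-\mu']=\frac{g^{\circ}}{2A},\qquad \mathbb E\|\mu-\mu'\|^2\le2.
$$

Index the packets of a round by $k$, and let $g_k$ be the gradient of the sender of packet $k$. Set $S^{(r)}=\sum_k\mu_k'$. Its entries are independent, identically distributed, symmetric, and independent of earlier rounds. They satisfy $\mathbb Ee^{|S|}\le2e^{\cosh1-1}<4$. Thus (2) holds with

$$
e^{(r)}=\sum_k\Big[\lambda(\mu_k-\mu_k')-\frac{g_k^{\circ}}K\Big]+\frac1K\sum_k(g_k^{\circ}-g_k)+\frac1K\sum_k(g_k-\nabla F).
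$$

The first sum consists of martingale differences and has second moment at most $2K\lambda^2=8A^2/K$. The second has norm at most $\tau$. The schedule is independent of the gradients, so the third has second moment at most $\sigma^2/N$.

Finally, $\mathcal H_\lambda(g)\le2\lambda\|g^{\circ}\|_1+\tau^2\le4A^2/K+\tau^2$. Since $\mathcal H_\lambda$ is convex, the same bound holds for $\nabla F=\mathbb Eg$. Theorem 1 now applies. □

## Appendix D: The Hard Instances

We construct a loss with $T$ secret *locks*. Each lock takes many bits to open. Secret *keys* force a protocol to open the locks in order, while only one lock at a time contributes to the gradient.

### 1) Locks

A lock specifies $M$ distinct coordinates $i_k$ of a vector $x$ and $M$ phases $\varphi_k$. Put $\vartheta_k=\sqrt M\,x_{i_k}+\varphi_k$, and define

$$
f(x)=\frac1M\sum_{k=1}^M(1+\cos\vartheta_k),\qquad \Gamma(x)=\|\nabla f(x)\|^2=\frac1M\sum_{k=1}^M\sin^2\vartheta_k.
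$$

The point $x$ *opens* the lock if $\Gamma(x)\le1/4$. A fixed set of points is declared *admissible*. This set is the whole space except in the proof of Theorem 3(c).

Suppose each vehicle receives a fresh *view* of a random lock. The RSU names one point at the start and one after each message. We call the lock *$B$-hard* if, for every protocol, the probability of naming an admissible opening point within $B$ bits is at most $1/2$.

For fixed shared randomness, there are fewer than $2^{B+1}$ transcripts of at most $B$ bits. Suppose every fixed admissible point opens the lock with probability at most $p_0$. Then, for any kind of view,

$$
\text{the lock is $B$-hard whenever }\ 2^{B+2}p_0\le1.\tag{10}
$$

A *phase lock* has $i_k=k$ and $\varphi_k=\theta_k\pi/2$, where $\theta$ is uniform on $\{0,1\}^M$. (In Appendices D and E, $\pi$ is the usual constant.) At each $x$, the terms $\sin^2\vartheta_k$ are independent with mean $1/2$. Hoeffding's inequality gives $p_0=e^{-M/8}$, so a phase lock is $\Omega(M)$-hard.

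For a *sampled view*, partition $\{1,\dots,M\}$ into groups of sizes $M_1\ge\dots\ge M_m$. The vehicle independently draws one uniform index $k_i$ from each group and sees the pairs $(k_i,\theta_{k_i})$.

**Lemma 2.** *Let $M$ be sufficiently large. If $M_m\ge\sqrt M$ and $\sum_iM_i^{-1/2}\le1/\ln M$, then a phase lock with sampled views is $B$-hard for $B=\lfloor M\ln M/2000\rfloor$.*

*Proof:* Fix the shared randomness, and cut the transcript $\Pi=(Y_1,Y_2,\dots)$ at $B$ bits. For each $k$, consider the martingale $\beta_{k,n}=\Pr(\theta_k=1\mid\theta_{-k},Y_{\le n})$. Independence of the bits and the inequality $\mathrm{KL}\le\chi^2$ bound the mutual information, in nats:

$$
\mathrm{MI}(\theta;\Pi)\le\sum_k\mathrm{MI}(\theta_k;\Pi\mid\theta_{-k})\le4\sum_{k,n}\mathbb E(\beta_{k,n}-\beta_{k,n-1})^2.
$$

Condition on $\theta_{-k}$ and on a history $Y_{<n}$ after which another message is sent. Write $\beta=\beta_{k,n-1}$. Given $\theta_k=a$, let $P_a(y)$ be the probability that $Y_n=y$. Let $Q_a(y)$ be the probability that $Y_n=y$ and index $k$ is sampled. An unsampled bit does not affect the message, so $P_1-P_0=Q_1-Q_0$. The conditional mean squared increment is therefore

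$$
\sum_y\frac{\beta^2(1-\beta)^2(Q_1-Q_0)^2}{\beta P_1+(1-\beta)P_0}\le\sum_y\left(\beta\frac{Q_1^2}{P_1}+(1-\beta)\frac{Q_0^2}{P_0}\right).
$$

The right side is the conditional mean of $q_k^2$, where $q_k=\Pr(\text{vehicle }n\text{ sampled }k\mid\theta,Y_{\le n})$.

On group $i$, the numbers $q_k$ form a distribution. Its relative entropy with respect to the uniform law is

$$
D_i=\sum_{k\in\text{group }i}\big[q_k\ln(q_kM_i)-q_k+1/M_i\big].
$$

Every summand is nonnegative. A summand with $q_k>M_i^{-1/2}$ is at least $\frac14q_k\ln M_i$. Hence

$$
\sum_kq_k^2\le\sum_i\Big(M_i^{-1/2}+\frac{4D_i}{\ln M_i}\Big)\le\frac{1+8\sum_iD_i}{\ln M}.
$$

The sampled indices are independent. So, given $(\theta,Y_{<n})$, the mean of $\sum_iD_i$ is at most the entropy of $Y_n$, which is at most its expected length. Every message has at least one bit. Summing over $n$ gives $\mathrm{MI}(\theta;\Pi)\le36B/\ln M$.

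If $\Pi$ were independent of $\theta$, one of its at most $B+1$ points would open the lock with probability at most $(B+1)e^{-M/8}$. By data processing for relative entropy, the true probability is at most

$$
\frac{36B/\ln M+\ln2}{M/8-\ln(B+1)}\le\frac12.\qquad\square
$$

### 2) The tree function

Take a complete binary tree with $T\ge32$ leaves, numbered from left to right. Each leaf $v$ has an independent lock $(f_v,\Gamma_v)$, and all locks act on the same vector $x$. Each node $v$ has an independent key $u_v$, uniform in the ball of radius $8$ in $\mathbb R^d$.

A second vector $z$ contains two blocks in $\mathbb R^d$ for each height, one for left children and one for right children. The root counts as a left child. For a node $v$ of height $h$ with block $z_{[v]}$, put

$$
\ell_h=\frac{2^h}{(h+1)^2},\qquad t_v=\|z_{[v]}/\ell_h-u_v\|.
$$

Fix a smooth function $\phi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\phi'>0$ on $(0,1)$. Set

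$$
\psi(t)=\phi\Big(\frac{4-t}{3.5}\Big),\qquad \kappa(t)=\phi\Big(\frac{18-t}{17.5}\Big),\qquad c_*=\frac1{32\|\phi'\|_\infty}.
$$

Let $E_0=3$ and $E_h=2E_{h-1}+2\ell_h$, so that $E_h\le5\cdot2^h$. For a leaf, define

$$
P_v=f_v+c_*\,\phi(2-8\Gamma_v)\,\kappa(t_v).
$$

For a node of height $h\ge1$, with left child $v0$ and right child $v1$, define

$$
\begin{aligned}
P_v={}&E_{h-1}+\phi(t_{v0}-2)(P_{v0}-E_{h-1})+\phi(2-t_{v0})P_{v1}\\
&+\ell_h\big[\psi(t_{v0})+\phi(2-t_{v1})\kappa(t_v)\big].
\end{aligned}\tag{11}
$$

Let $P=P_{\rm root}$. Let $V(z)$ be the sum of $\ell_h\int_0^{\|\zeta\|/\ell_h}\phi(r-8)\,dr$ over all blocks $\zeta$ of $z$, where $h$ is the height of the block.

**Lemma 3.** *The following hold with absolute constants.*

*(i) We have $0\le P\le5T$ and $0\le V\le\|z\|_1$. The gradients of $P$ and $V$ have norm $O(\log^3T)$, and their Hessians have norm $O(1)$. The vector $\nabla_xP$ has at most $M$ nonzero entries, each of magnitude at most $2/\sqrt M$.*

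*(ii) There is $c_1>0$ such that, for every $\omega\in[1/2,1]$, the inequality $\|\nabla V-\omega\nabla P\|<c_1$ implies $t_{\rm root}<1$.*

*Proof:* (i) Induction gives $0\le P_v\le E_h$. The coefficients of $P_{v0}$ and $P_{v1}$ in (11) lie in $[0,1]$, and at most one of them is nonzero. Define the *weight* of a node as the product of these coefficients along the path from the root. The nodes of positive weight form a path. Thus at most one lock contributes to $\nabla_xP$, and differentiating the leaf formula gives the bound on its entries.

Every function of a variable $t_v$ used above is constant for $t_v\le1/2$. At height $h$, its gradient is therefore $O(1/\ell_h)$ and its Hessian is $O(1/\ell_h^2)$. Let $G_h$ and $L_h$ be the suprema of the gradient and Hessian norms of $P_v$ at height $h$. Then $G_0,L_0=O(1)$, and (11) gives

$$
G_h\le G_{h-1}+O(h^2),\qquad L_h\le L_{h-1}+O\Big(\frac{G_{h-1}}{\ell_h}+\frac{2^h}{\ell_h^2}\Big).
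$$

Hence $G_h=O((h+1)^3)$. The increments in the bound on $L_h$ are $O(h^52^{-h})$, which is summable. The claims about $V$ follow blockwise.

(ii) Regard the $t_v$ as free variables. Every occurrence of each $t_v$ contributes a nonpositive term to $\partial P/\partial t_v$. This derivative can be nonzero only if $v$ is the root or its parent has positive weight. Such nodes occupy distinct blocks.

For such a node with $t_v\ge1$, put $y=z_{[v]}/\ell_h$. The component of $\nabla V-\omega\nabla P$ in its block is

$$
\phi(\|y\|-8)\frac{y}{\|y\|}+\frac{\omega}{\ell_h}\Big|\frac{\partial P}{\partial t_v}\Big|\frac{y-u_v}{t_v}.
$$

The first vector vanishes unless $\|y\|>8\ge\|u_v\|$. In that case, its inner product with the second is nonnegative. Thus each of the two vectors has norm below $c_1$. With $c_1\le1$, the first one forces $t_v<17$.

We now show by induction on the height that every node of weight $1$ has $t_v<1$, provided $c_1$ is a small enough constant. We use that $|\psi'|$ and $|\kappa'|$ are bounded below by a positive constant on $[1,3]$ and $[1,17]$, respectively.

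*Leaf.* If $\Gamma_v>1/8$, then $\|\nabla\Gamma_v\|\le1$ gives $\|\nabla_xP\|\ge8^{-1/2}-1/4>0.1$, which is impossible. Hence $\phi(2-8\Gamma_v)=1$, and $|\partial P/\partial t_v|\ge c_*|\kappa'(t_v)|$. This excludes $t_v\in[1,17]$.

*Internal node.* We have $|\partial P/\partial t_{v0}|\ge\ell_h|\psi'(t_{v0})|$ and $\ell_h\ge\ell_{h-1}/2$. This excludes $t_{v0}\in[1,3]$. If $t_{v0}>3$, then $v0$ has weight $1$, which contradicts the induction hypothesis. So $t_{v0}<1$, and $v1$ has weight $1$. Then $t_{v1}<1$, which gives $|\partial P/\partial t_v|\ge\ell_h|\kappa'(t_v)|$. This excludes $t_v\in[1,17]$. □

### 3) Sequential revelation

Call a node *$j$-hidden* if its rightmost leaf has number at least $j$. Suppose that at some point

$$
\Gamma_j>1/4\quad\text{and}\quad t_v>4\ \text{ for every $j$-hidden node }v.\tag{12}
$$

Near this point, $P$ is unchanged if we set $t_v=+\infty$ for all $j$-hidden nodes. To see this, note that the factors $\phi(t_v-2)$, $\phi(2-t_v)$, and $\psi(t_v)$ are already constant. The factor $\kappa(t_v)$ is multiplied by zero at hidden internal nodes and at leaf $j$. Each later leaf has weight zero, because its lowest common ancestor with leaf $j$ has a hidden left child.

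The resulting *masked formula* involves only the non-hidden keys, the locks before $j$, and the function $f_j$.

We say that the stochastic gradients *respect the tree* if two conditions hold:

- At inadmissible points, they do not depend on its locks or keys.
- For each $j$, there is a sampling rule that uses only the non-hidden keys, the locks before $j$, and a fresh view of lock $j$. This rule generates the true stochastic gradient at admissible points satisfying (12).

**Lemma 4.** *Suppose that the locks are $B$-hard, the gradients respect the tree, and $d=\lceil\log_2(16T(BT+1))\rceil$. Then any protocol has probability at most $1/4$ of stopping within $BT/4$ bits at an admissible point with $t_{\rm root}<1$.*

*Proof:* Run a simulation with a counter $j$, initially $1$. At each admissible point chosen by the RSU, including its output, increase $j$ as long as $j\le T$ and the point opens lock $j$. Then generate the gradient by the rule for $j$, or use the true gradient if $j=T+1$. Call the point *lucky* if some $j$-hidden node has $t_v\le4$. The simulation can be coupled to agree with the real run until the first lucky point.

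The hidden keys have not yet been used in the simulation, so they are conditionally uniform. By a volume comparison, a point is lucky with probability at most $2T\cdot2^{-d}$. The probability of a lucky point within $BT/4$ bits is thus at most $1/8$.

When the counter first reaches $j$, lock $j$ is independent of the past. The conditional probability that the counter advances within $B$ further bits is therefore at most $1/2$. To reach $T+1$ within $BT/4$ bits, this must happen for at least $3T/4$ values of $j$. By binomial domination and Hoeffding's inequality, that has probability at most $e^{-T/8}\le1/8$.

An admissible output with $t_{\rm root}<1$ requires a lucky point or a counter equal to $T+1$. □

## Appendix E: Proof of Theorem 3

### 1) Upper bounds

Let $\epsilon'$ be a small constant multiple of $\epsilon$. Take the least $J$ with $\tau\le\epsilon'$, so that $2^J\asymp\rho^{1/(2\alpha-1)}$. Take $K=\max\{2^J,\lceil A^2/\epsilon'^2\rceil\}$. Then $\lambda\le2\epsilon^2/C$.

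Spread the packets evenly over $\min\{K,\lceil\sigma^2/\epsilon'^2\rceil\}$ vehicles. Assumption 2 also holds with $A^2+\tau^2$ in place of $\sigma^2$. Thus the sampling term in Theorem 2 is $O(\epsilon'^2)$ in either case, and $O(R_\epsilon)$ rounds suffice whenever $s\ge2\epsilon^2/(CL)$. The cost of a round is as follows.

- If $\alpha<1$, then $A\asymp C2^{J(1-\alpha)}$ and $K\asymp2^J$. Band $j$ has probability $O(2^{-(J-j)(1-\alpha)})$ and costs $J-j+O(1)$ bits. The mean packet length is $O(1)$.
- If $\alpha=1$, then $A=CJ$ and $K\asymp\rho\ln^2\rho$. Each packet has $O(\ln\rho)$ bits.
- If $\alpha>1$, then $A\asymp C$ and $K\asymp\rho$. Each packet has $O(\ln\rho)$ bits.

In every case, a round costs $O(B_\epsilon)$ expected bits. This proves the upper bound in (a).

For (b), we have $\|\nabla F\|_1\le C(1+\ln I)$ and $\mathbb E\|U\|_\infty\le1+\ln I$. With $s'=2\epsilon^2/(CL)$,

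$$
\mathbb EF(s'U)-F(0)\le2\epsilon^2(1+\ln I)^2/L=O(\Delta).
$$

We may therefore run FedIFT from $s'U$.

For (c), let each packet carry the explicit index and target sign of a uniform coordinate in band $j$. The RSU sums these signed unit vectors and multiplies by $A/K$. As in Appendix C, the result estimates $\nabla F$ with mean squared error $O(\epsilon'^2)$. By the descent inequality (9), plain gradient descent then needs $O(R_\epsilon)$ rounds, each of $O(B_\epsilon\log I)$ bits.

### 2) Scaling of the hard instances

Below we construct functions $\mathcal F$ whose Hessians are bounded by an absolute constant $L_*$. We set

$$
\beta=\frac{4\epsilon}{c_1},\qquad F(w)=\frac{\beta^2L_*}{L}\,\mathcal F\Big(\frac{Lw}{\beta L_*}\Big),
$$

and multiply the stochastic gradients of $\mathcal F$ by $\beta$. Then Assumption 3 holds. Let $T$ be the largest power of two with $5T\beta^2L_*/L\le\Delta/2$, so that $T\asymp R_\epsilon$. By Markov's inequality, any protocol feasible for $P0$ satisfies

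$$
\Pr\big(\|\nabla\mathcal F\|<c_1/2\ \text{ at the output}\big)\ge3/4.\tag{13}
$$

Call $\max_ii^\alpha|g|_{(i)}$ the *envelope* of a vector $g$. The envelope of a sum of two vectors is at most $2^\alpha$ times the sum of their envelopes. Assumption 1 requires an envelope of at most $C/\beta\asymp\sqrt\rho$ before scaling.

In all cases below, the key blocks have $O(\log^2(1/\epsilon))$ coordinates in total. By Lemma 3(i), their contribution to the envelope is polylogarithmic in $1/\epsilon$, and hence $o(\sqrt\rho)$. The loss does not depend on any unused coordinates.

### 3) Lower bounds in (a) and (b)

Take $\mathcal F=V-P$ with phase locks. A vehicle draws one index $k_i$ from each group and forms its gradient as follows.

- The $x$-part has the entry $M_i\,\partial_{k_i}\mathcal F$ at each $k_i$ and is zero elsewhere.
- The $z$-part is $\nabla_z\mathcal F$, with each term $f_v$ replaced by $\sum_i(M_i/M)(1+\cos\vartheta_{v,k_i})\in[0,2]$. The functions $\Gamma_v$ are left unchanged.

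This gradient is unbiased, because $P$ is affine in the terms $f_v$. The bound on the $z$-part in Lemma 3(i) still holds, since it uses only $f_v\in[0,2]$. Applying the same recipe to the masked formula shows that the gradients respect the tree, with sampled views.

The $x$-part has envelope at most $\max_i2i^\alpha M_i/\sqrt M$. For a small constant $c>0$, choose the groups as follows.

- If $\alpha<1$, take $M=\lfloor c\rho^{1/(2\alpha-1)}\rfloor$ groups of size one.
- If $\alpha=1$, put $Q=c\rho\ln\rho$ and take $M_i=\lfloor Q/i\rfloor$ for $i\le Q^{1/5}$. Then $M\asymp Q\ln Q$.
- If $\alpha>1$, take one group of size $M=\lfloor c\rho\rfloor$.

In each case, a small enough $c$ ensures Assumption 1 and a dimension of at most $B_\epsilon$. By (10) for $\alpha<1$, and by Lemma 2 for $\alpha\ge1$, the locks are $B$-hard with $B=\Omega(B_\epsilon)$.

For $\alpha<1$, the gradient is exact, so Assumption 2 holds. For $\alpha\ge1$, Assumption 1 implies $\|g\|^2\le2C^2$. Running the construction with $\min\{C,\sigma/2\}$ in place of $C$ then ensures Assumption 2.

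Finally, $\inf F\ge-\Delta/2$, and $V\le\|z\|_1$ gives $\mathbb EF(sU)\le O(\beta s\log^2(1/\epsilon))\le\Delta/2$. Thus Assumption 4 holds.

By (13) and Lemma 3(ii), the output has $t_{\rm root}<1$ with probability at least $3/4$. By Lemma 4, more than $BT/4$ bits are sent with probability at least $1/2$. Some instance therefore has expected cost at least $BT/8=\Omega(R_\epsilon B_\epsilon)$.

### 4) Lower bound in (c)

Let $M=\lfloor c\rho^{1/(2\alpha-1)}\rfloor$. We use exact gradients and two independent trees on disjoint variables. A view reveals the whole lock.

The first tree has $T$ leaves and functions $P,V$. Its vector $x$ has $M$ blocks of $Q=\lfloor I/(2M)\rfloor$ coordinates each. Each lock draws the indices $i_k$ independently, with $i_k$ uniform in block $k$, and has $\varphi_k=\pi/2$.

The second tree has functions $P',V'$ and phase locks of size $M$. Its number of leaves $T'$ is a power of two in $[T\ln I,2T\ln I]$.

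Put $q=1/(1-\alpha)>2$ and $\Lambda=(MT')^{2q}$, and define

$$
\nu(x)=\sum_i\phi(2\sqrt M|x_i|)^q,\qquad \chi(x)=\phi\big(\nu(x)/\Lambda-1\big),
$$

$$
\mathcal F=V+V'+(1-\chi)(5T-P)+\chi\,(5T'-P').
$$

A protocol that keeps $x$ nearly sparse faces the first tree and must find its indices. A protocol that makes $x$ dense faces the second, longer tree.

*The assumptions hold.* Since $q-1=q\alpha$, we have $\|\nabla\nu\|_{1/\alpha}=O(\sqrt M\,\nu^\alpha)$. Also $\|\nabla^2\nu\|=O(M)$. The derivatives of $\chi$ vanish unless $\nu\le2\Lambda$. Because $1/\alpha<2$, it follows that

$$
\|\nabla\chi\|_2\le\|\nabla\chi\|_{1/\alpha}=O(\sqrt M\Lambda^{\alpha-1}),\qquad \|\nabla^2\chi\|=O(M\Lambda^{\alpha-1}).
$$

Both bounds are $o(1/T')$. With Lemma 3(i), this shows that $\mathcal F$ has an absolutely bounded Hessian for small $\epsilon$, and that

$$
\nabla\mathcal F=\big[\nabla V-(1-\chi)\nabla P\big]+\big[\nabla V'-\chi\nabla P'\big]+\delta,\qquad \|\delta\|_{1/\alpha}=o(1).\tag{14}
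$$

The envelope of $\delta$ is at most $\|\delta\|_{1/\alpha}$. So the envelope of $\nabla\mathcal F$ is $O(M^{\alpha-1/2})+o(\sqrt\rho)$, and Assumption 1 holds for small $c$. Assumption 4 holds with $s=0$, because $\mathcal F\ge0$ and $\mathcal F(0)\le5T$.

*The locks are hard.* For the first tree, declare a point admissible if $\nu(x)\le2\Lambda$. At all other points, $\chi=1$ locally, so the gradient does not depend on that tree's locks or keys. For the second tree, every point is admissible. Given either tree, the masked formula shows that the gradients respect the other.

A point admissible for the first tree has at most $2\Lambda$ coordinates with $|x_i|\ge1/(2\sqrt M)$. If $i_k$ is not among them, then $\sin^2\vartheta_k\ge\cos^2(1/2)>3/4$. Opening a lock therefore requires at least $2M/3$ of its indices to be among these coordinates. Hence we may take

$$
p_0=2^M(2\Lambda/Q)^{2M/3}\le I^{-M/4}.
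$$

The last inequality holds for $I\ge R_\epsilon^a$ with $a$ large enough. Indeed, $\ln I\le\sqrt{R_\epsilon}$, so $M$ and $\Lambda$ are bounded by powers of $R_\epsilon$ that depend only on $\alpha$. By (10), the locks of the first tree are $\Omega(M\log I)$-hard. Those of the second are $\Omega(M)$-hard.

*Conclusion.* Suppose $\|\nabla\mathcal F\|<c_1/2$. The two brackets in (14) have disjoint supports, so each has norm below $c_1$. If $\chi\le1/2$, the point is admissible for the first tree, and Lemma 3(ii) gives $t_{\rm root}<1$ in that tree. Otherwise, it gives $t_{\rm root}<1$ in the second tree.

Apply Lemma 4 to each tree. For a small constant $c'$, the probability of stopping at such a point within $c'TM\log I$ bits is at most $1/4+1/4$. By (13), a feasible protocol exceeds this number of bits with probability at least $1/4$. Its worst-case expected cost is therefore $\Omega(TM\log I)=\Omega(R_\epsilon B_\epsilon\log I)$. □
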